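\documentclass[10pt,reqno]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\um}{\mathbf{m}}
\newcommand{\dist}{\operatorname{dist}}

\title[An order $5/3$ barrier for the Crank--Nicolson scheme]{An Order $5/3$ Barrier in the Maximum Norm for Crank--Nicolson Pricing of the American Put with $\Delta t$ Proportional to $\Delta x$}
\author{Claude}
\date{Autonomous unpublished manuscript}

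\begin{document}

\begin{abstract}
We study the Crank--Nicolson scheme for the American put in the Merton and Black--Scholes models, with time steps proportional to the mesh size $\Delta x$. Take a time interval, away from maturity, on which the exercise boundary crosses the grid at a non-constant speed. We prove that the maximal error on this interval is at least $c\,\Delta x^{5/3}$, however the scheme is started. The exponent is attained if the steps are uniform, the boundary values are exact, and the starting values and the jump term are second order accurate. In that case we compute the leading error term. It appears only when the boundary moves $p/q$ cells per step, with $p$ odd and $q$ even, and averaging two consecutive time levels restores second order.
\end{abstract}

\maketitle

\section{Introduction}

American options in jump diffusion models, such as the model of \cite{merton}, are commonly priced by finite differences. Building on \cite{B}, Bayraktar and Xing \cite{BX} reduced this task to a sequence of obstacle problems for a diffusion, with the aim of controlling the error uniformly in time and space. Their analysis is for the implicit Euler scheme. Their computations use the Crank--Nicolson scheme with $\Delta t=\Delta x$, in order to make the time discretization second order accurate (Remark 3.3 of \cite{BX}). We ask how much uniform accuracy this change can give.

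We show that, in the Merton and Black--Scholes models, it cannot give second order. The maximal error is at least $c\,\Delta x^{5/3}$ on every time interval on which the exercise boundary crosses the grid at a non-constant speed (see Proposition~\ref{prop:lower}). The kink of the pay-off plays no role. The bound holds even if the scheme is started from the exact price long before maturity, and it holds for smoothly graded time steps.

The cause is a resonance. The discrete exercise boundary has to sit on a node, which creates an error of order $\Delta x^2$ that depends periodically on the position of the true boundary. If the boundary moves half a cell per step, for example, this error has a component that alternates in time. The Crank--Nicolson scheme also reverses the sign of high frequencies at each step. These contributions therefore add up, and they do so for about $\Delta x^{-1/3}$ steps.

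We also show that the bound is sharp. For this we take uniform steps and exact boundary values, and we assume that the jump term and the values at a fixed positive time to maturity are second order accurate. The error is then $O(\Delta x^{5/3})$, and the average of two consecutive time levels has error $O(\Delta x^2)$ at every node (see Proposition~\ref{prop:upper}). Under the same assumptions the leading error term is a damped sine wave of width $\Delta x^{2/3}$ attached to the exercise boundary. Its amplitude is an explicit arithmetic function of the boundary's speed (see Proposition~\ref{prop:profile}). We do not prove an upper bound for a scheme started at maturity.

Earlier work on the loss of accuracy of this scheme has concentrated on the singularity at maturity. For linear equations it was analyzed and repaired in \cite{rannacher} and \cite{GC}. For the American put, \cite{FV} observed order $3/2$ with uniform steps and order two with variable steps; see \cite{dFL} for jump diffusions and \cite{RW} for steps that are uniform in the square root of the time to maturity. Irregular convergence for large time steps is reported in \cite{BD} and \cite{hout}. For the Crank--Nicolson scheme with early exercise these findings are experimental. The dependence of the truncation error on the position of a free boundary within its cell is known, and \cite{WSC} corrects for it. To our knowledge, the resonance and the exponent $5/3$ are new.

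Our upper bound adapts the method of heat potentials (see \cite{friedman}) to the grid. It uses Fourier estimates of the kind developed for linear stability in the maximum norm (see \cite{serdyukova} and \cite{BTW}). Averaging time levels is a classical device for the trapezoidal rule (see \cite{lindberg}).

Section 2 collects the properties of the price function that we need. Section 3 introduces the scheme and proves the lower bound. Section 4 proves the matching upper bound, and the last section computes the shape and size of the error.

\section{The American Put for Jump Diffusions Near Its Exercise Boundary}

Let $r>0$ be the interest rate, $\sigma>0$ the volatility and $\lambda\ge0$ the jump rate. The jumps of the log-price have a non-degenerate Gaussian law $F$, and $\lambda=0$ is the Black--Scholes model. Put $a=\sigma^2/2$, $\xi=\int e^zF(dz)$ and $\mu=r+\lambda-\lambda\xi$. We write $u(x,t)$ for the price of the American put with strike $K$, in which $x$ is the log-price and $t$ is the \emph{time to maturity}. Let
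\[
\cL u=au_{xx}+(\mu-a)u_x-(r+\lambda)u,\qquad f(x,t)=\lambda\int_\R u(x+z,t)F(dz),
\]
and set $g_0=K-e^x$, $g=g_0^+$ and $J=\cL g_0+f$. We use the following known facts.
\begin{enumerate}
\item[(P1)] The function $u$ is bounded and $C^1$ on $\R\times(0,\infty)$. There is an exercise boundary $b(t)<\log K$ such that $u=g$ for $x\le b(t)$. For $x>b(t)$ we have $u>g$, $u_t>0$ and $u_t=\cL u+f$.
\item[(P2)] $J(x,t)<0$ for $x\le b(t)$.
\item[(P3)] $b\in C^\infty(0,\infty)$.
\end{enumerate}
For $\lambda>0$ see Sections 2, 3 and 5 of \cite{BX2}. For $\lambda=0$ we have $J=-rK$, and we refer to \cite{friedman75} and \cite{CC}.

Fix $0<T_0<T$, $x_{min}<b(T)$ and $x_{max}>\log K$, and let $Q=[x_{min},x_{max}]\times[T_0,T]$. Define
\[
v=u-g_0,\qquad \Gamma=a^{-1}\big(v_t-(\mu-a)v_x+(r+\lambda)v-J\big),\qquad \gamma(t)=\Gamma(b(t),t)=-J(b(t),t)/a.
\]

\begin{proposition}\label{prop:reg}
The function $v$ is smooth up to the boundary in $Q\cap\{x\ge b(t)\}$, and $v_x$, $v_t$ and $\Gamma$ are Lipschitz on $Q$. There is a $c>0$ such that, on $Q$,
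\begin{equation}\label{eq:nondeg}
v_{xx}=\Gamma1_{\{x>b(t)\}}\ \text{a.e.},\qquad \Gamma\ge c\ \text{ for }x\le b(t)+c,\qquad u-g\ge c\,(x-b(t))^2\ \text{ for }x\ge b(t).
\end{equation}
Moreover, $b'<0$ and $v_{tt}(b(t)+,t)=\gamma(t)b'(t)^2$.
\end{proposition}

\begin{proof}
By (P1), $u_t=\cL u+f-J1_{\{x<b(t)\}}$ in the sense of distributions. For every Schwartz function $\psi$ of $x$ this gives
\[
\partial_t(\psi*u)=(\cL\psi)*u+\psi*f-\psi*\big(J1_{\{x<b(t)\}}\big).
\]
Now $f$ is itself a Schwartz function convolved with $u$, and $b$ is smooth. Induction on the number of time derivatives shows that all the functions $\psi*u$ are smooth, with derivatives bounded in $x$ locally uniformly in $t$. In particular $f$ is smooth. Thus $v$ solves a parabolic equation with a smooth source and vanishes on a smooth curve, so it is smooth up to that curve.

The Lipschitz bounds and \eqref{eq:nondeg} follow from (P1), (P2) and compactness. Differentiating $v_x(b(t),t)=v_t(b(t),t)=0$ gives $v_{xt}=-\gamma b'$ and $v_{tt}=\gamma b'^2$ at $x=b(t)+$. Finally, $v_t>0$ and $(\partial_t-\cL)v_t=f_t\ge0$ for $x>b(t)$. Hopf's lemma gives $v_{xt}(b(t)+,t)>0$, and hence $b'<0$.
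\end{proof}

\section{The Crank--Nicolson Scheme and a Lower Bound for Its Error}

\subsection{The numerical scheme}
Let $h=\Delta x=(x_{max}-x_{min})/L$ and $x_l=x_{min}+lh$. Fix a smooth bijection $\tau:[0,s_0]\to[T_0,T]$ with $\tau'>0$. The time levels in $[T_0,T]$ are $t_m=\tau((m+\varsigma)h)$, $0\le m\le M$, in which $\varsigma\in[0,1)$ is arbitrary and $M$ is as large as possible. Uniform steps $\Delta t=\kappa h$ correspond to $\tau(s)=T_0+\kappa s$. We put
\[
k_m=t_m-t_{m-1},\qquad \bar t_m=\tfrac12(t_m+t_{m-1}),\qquad b_m=b(\bar t_m),\qquad \zeta_m=(b_m-x_{min})/h.
\]
The speed of the exercise boundary, in cells per step, is the function $\nu>0$ defined by
\[
\nu(\tau(s))=-b'(\tau(s))\,\tau'(s).
\]

Let $D^+$, $D^-$, $D^0$ and $\Delta_h$ be the forward, backward, central and second difference quotients, and let $\cL_h=a\Delta_h+(\mu-a)D^0-(r+\lambda)$. For a grid function $U$ we write $\bar U^m=\frac12(U^m+U^{m-1})$. The norm $\|\cdot\|$ is the maximum over the nodes. The Crank--Nicolson scheme is
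\begin{equation}\label{eq:scheme}
a\Lambda_l^m:=\frac{U_l^m-U_l^{m-1}}{k_m}-\cL_h\bar U_l^m-f_l^m\ge0,\qquad U_l^m\ge g(x_l),\qquad \Lambda_l^m\big(U_l^m-g(x_l)\big)=0,
\end{equation}
for $0<l<L$ and $1\le m\le M$. We require $U^0\ge g$ and $U^m_0=g(x_0)$ for all $m\ge0$. The starting values and the values at $x_{max}$ are otherwise arbitrary. The error is $e_l^m=U_l^m-u(x_l,t_m)$. We say that \emph{the jump term has order $j$} if
\begin{equation}\label{eq:source}
|f_l^m-f(x_l,\bar t_m)|\le C\big(h^j+\|\bar e^m\|\big)\qquad\text{for all }l,m.
\end{equation}

\begin{remark}
The scheme \eqref{eq:scheme} is (3.10) of \cite{BX} with weight $1/2$. There $f^m=\lambda\tilde I\bar U_{old}^m$, in which $U_{old}$ is the previous iterate and $\tilde I$ is a quadrature rule with nonnegative weights of bounded sum. So \eqref{eq:source} holds if the rule, including its treatment of points outside the grid, has error $O(h^j)$ on the exact price, and if the iteration runs until two iterates differ by $O(h^j)$. This includes the limit scheme (3.5) of \cite{BX}. When $\lambda=0$ we take $f^m=0$.
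\end{remark}

From now on $h$ is sufficiently small. The positive constants $c$ and $C$ may depend on the model, $Q$, $\tau$ and the constants in the hypotheses, but not on $h$, $\varsigma$, $l$ or $m$.

Let $V^m=U^m-g_0\ge0$ and $\Gamma^m=\Delta_h\bar V^m+\Lambda^m$. At interior nodes to the left of $\log K$ we have $\Lambda_l^mV_l^m=0$. By \eqref{eq:scheme},
\[
a\Gamma^m=\frac{V^m-V^{m-1}}{k_m}-(\mu-a)D^0\bar V^m+(r+\lambda)\bar V^m-\cL_hg_0-f^m.
\]
If the jump term has order one, Proposition~\ref{prop:reg} therefore gives
\begin{equation}\label{eq:Gamma}
\Gamma_l^m=\Gamma(x_l,\bar t_m)+O\big(h+h^{-1}\|e^m\|+h^{-1}\|e^{m-1}\|\big).
\end{equation}

\subsection{The discrete exercise boundary}
The scheme is not monotone, and we cannot assume that its exercise region is an interval. We first show that a moderately accurate solution corrects any such defect, and that its error next to the boundary is then explicit. Let $\ell_m$ be the first index with $x_{\ell_m}\ge b(t_{m-1})$, and let $\phi(\zeta)=\dist(\zeta,\Z)^2$.

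\begin{proposition}\label{prop:boundary}
Let the jump term have order one. There is a constant $C_0$ with the following property. If $\|e^j\|\le h^{8/5}$ for $0\le j\le m$, and if $m\ge C_0(1+h^{-2}\|e^0\|)$, then
\begin{equation}\label{eq:regular}
\Lambda_l^m=0\ \text{ for }l>\ell_m,\qquad |e_l^m|+|e_l^{m-1}|\le Ch^2\ \text{ for }l\le\ell_m,
\end{equation}
and
\begin{equation}\label{eq:dm}
d_m:=\bar e^m_{\ell_m}=-\tfrac12\gamma(\bar t_m)\,h^2\Big(\phi(\zeta_m)+\tfrac14\nu(\bar t_m)^2\Big)+O(h^{21/10}).
\end{equation}
\end{proposition}

\begin{proof}
In the first three steps $m\ge1$ is any index for which the errors at the levels involved are at most $h^{8/5}$.

\emph{Step 1: a comparison function.} By \eqref{eq:nondeg}, $\Lambda_l^m=0$ when $x_l\ge b_m+h^{2/3}$. Define
\[
P(x,t)=\int_{b(t)}^x\Gamma(x',t)\,dx',\qquad P_l^m=D^+\bar V_l^m-h\sum_{l<i<L}\Lambda_i^m.
\]
Then $P=v_x$ for $x\ge b(t)$, and $P_l^m-P_{l-1}^m=h\Gamma_l^m$. We claim that
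\begin{equation}\label{eq:P}
P_l^m=P(x_l+h/2,\bar t_m)+O(h^{11/10})\qquad\text{for }|x_l-b_m|\le2\sqrt h.
\end{equation}
By \eqref{eq:Gamma}, the difference $P_l^m-P(x_l+h/2,\bar t_m)$ has increments $O(h^{8/5})$, so it varies by $O(h^{11/10})$ on this range. On $[b_m+\sqrt h,b_m+2\sqrt h]$ it equals $D^+(\bar V^m-v(\cdot,\bar t_m))+O(h^2)$. Its average there telescopes and is $O(h^{8/5}/\sqrt h)$. This proves \eqref{eq:P}.

For $x_l\le b_m+2\sqrt h$ the increments of $P^m$ are at least $ch$. Let $i_m$ be the first index at which $P^m$ is positive. By \eqref{eq:P} we have $|x_{i_m}-b_m|\le h/2+O(h^{11/10})$, and so
\[
(x_{i_m}-b_m)^2=h^2\phi(\zeta_m)+O(h^{21/10}).
\]
For $x_l\le b_m+\sqrt h$ let $\hat V_l^m=h\sum_{i<l}(P_i^m)^+$. It vanishes for $l\le i_m$. For $x_l\ge b_m$ we have $l\ge i_m$, and \eqref{eq:P} compares $\hat V_l^m$ with the midpoint sum for $\int_{x_{i_m}}^{x_l}P\,dx$. Splitting this integral at $b_m$ gives
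\begin{equation}\label{eq:Vhat}
\hat V_l^m=v(x_l,\bar t_m)-\tfrac12\gamma(\bar t_m)h^2\phi(\zeta_m)+O\big(h^{11/10}(x_l-b_m+h)\big),\qquad b_m\le x_l\le b_m+\sqrt h.
\end{equation}

\emph{Step 2: the defect.} Let $y^m=\bar V^m-\hat V^m$ and $Y_m=\max_l y_l^m$. We have $y_0^m=0$ and
\begin{equation}\label{eq:y}
D^+y_l^m=h\sum_{i>l}\Lambda_i^m-(P_l^m)^-,\qquad h\Delta_hy_l^m=(P_{l-1}^m)^--(P_l^m)^--h\Lambda_l^m.
\end{equation}
The function $y^m$ equals $\bar V^m$ up to $i_m$ and is nondecreasing from there on, so $y^m\ge0$. It is constant for $x_l\ge b_m+h^{2/3}$.

Suppose that $Y_m>0$, and let $l$ be the leftmost maximum point. Then $\Delta_hy_l^m<0$. Since $P^m$ is increasing, \eqref{eq:y} gives $\Lambda_l^m>0$. Hence $V_l^m=0$ and
\begin{equation}\label{eq:Ymax}
Y_m=\tfrac12V_l^{m-1}-\hat V_l^m.
\end{equation}
Because $v$ is nondecreasing in $t$, we have $V_l^{m-1}\le v(x_l,\bar t_m)+\|e^{m-1}\|$. Also $\frac12v(x_l,\bar t_m)-\hat V_l^m\le Ch^2$. This is clear if $x_l\le b_m$, and otherwise it follows from \eqref{eq:Vhat} and the quadratic growth in \eqref{eq:nondeg}. Therefore
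\begin{equation}\label{eq:Y1}
Y_m\le\tfrac12\|e^{m-1}\|+Ch^2.
\end{equation}

\emph{Step 3: the defect disappears.} We claim that
\begin{equation}\label{eq:decay}
Y_{m+1}\le(Y_m-ch^2)^+.
\end{equation}
Suppose that $Y_{m+1}>0$, and take $l$ as in \eqref{eq:Ymax} for the step $m+1$. Then $V_l^m>0$, and so $\Lambda_l^m=0$. Moreover,
\[
\tfrac12V_l^m\le\bar V_l^m=\hat V_l^m+y_l^m\le\hat V_l^m+Y_m-\tfrac12h^2\Delta_hy_l^m.
\]
Together with \eqref{eq:y} this yields
\begin{equation}\label{eq:two}
Y_{m+1}\le Y_m-\tfrac h2\big((P_{l-1}^m)^--(P_l^m)^-\big)-h\sum_{i<l}\big((P_i^{m+1})^+-(P_i^m)^+\big).
\end{equation}
Since $b_m-b_{m+1}\ge ch$, \eqref{eq:P} gives a $c_1>0$ such that $P_i^{m+1}\ge P_i^m+c_1h$ for $|x_i-b_m|\le\sqrt h$. Further to the left both are negative. So every term subtracted in \eqref{eq:two} is nonnegative. If $P_{l-1}^m\le-c_1h/2$, the first of them is at least $ch^2$. Otherwise the term with $i=l-1$ is at least $c_1h^2/2$. This proves \eqref{eq:decay}.

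\emph{Step 4: conclusion.} By \eqref{eq:Y1} for the first step and by \eqref{eq:decay}, $Y_m=0$ for $m$ as in the statement. Thus $\bar V^m=\hat V^m$, and \eqref{eq:y} at $l=i_m$ shows that $\Lambda_i^m=0$ for $i>i_m$. Note that $\ell_m\ge i_m$. For $l\le\ell_m$, both $V_l^m$ and $V_l^{m-1}$ lie between $0$ and $2\hat V_{\ell_m}^m\le Ch^2$, and the corresponding values of $v$ are $O(h^2)$. This proves \eqref{eq:regular}.

At $x_{\ell_m}$ the function $v$ is smooth on $[t_{m-1},t_m]$. The mean of its two end values is $v(x_{\ell_m},\bar t_m)+\frac18k_m^2\gamma b'^2+O(h^3)$. Subtracting this from \eqref{eq:Vhat} gives \eqref{eq:dm}.
\end{proof}

\subsection{The lower bound}
The part of $d_m$ that alternates in time is measured by
\begin{equation}\label{eq:Phidef}
\Phi_\nu(\zeta)=\lim_{n\to\infty}\frac1n\sum_{i=0}^{n-1}(-1)^i\phi(\zeta\pm i\nu).
\end{equation}
We have $\phi(\zeta)=\frac1{12}+\sum_{j\ge1}(-1)^j(\pi j)^{-2}\cos2\pi j\zeta$. This series converges absolutely, so the limit is uniform in $\zeta$. For either sign it retains exactly the terms with $j\nu\in\Z+\frac12$. Summing these terms, we find
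\begin{equation}\label{eq:Phi}
\Phi_\nu(\zeta)=\begin{cases}(-1)^{q/2}\,q^{-2}\big(\frac12-\dist(q\zeta,2\Z)\big)&\text{if $\nu=p/q$ in lowest terms with $q$ even,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}
We call the speeds in the first line \emph{resonant}. They are dense in $(0,\infty)$.

\begin{proposition}\label{prop:lower}
Assume that $\nu$ is not constant on $[T_0,T]$ and that the jump term has order one. There are $c>0$ and $h_0>0$ such that, for $h\le h_0$, every solution of \eqref{eq:scheme} satisfies
\[
\max_{0\le m\le M}\|e^m\|\ge c\,h^{5/3}.
\]
The constants do not depend on the starting values or on the values at $x_{max}$.
\end{proposition}

\begin{proof}
Choose $t_*\in(T_0,T)$ such that $\nu'(t_*)\ne0$ and $\nu_*=\nu(t_*)=p/q$ is resonant. Let $t_{m_*}$ be a level nearest to $t_*$. The sequence $q\zeta_m+pm$ has increments $q(\nu_*-\nu(\bar t_m))+O(h)$. For $m=m_*+i$ with $0\le i\le Ah^{-1/2}$ they equal $c'ih+O(h)$, with a constant $c'\neq0$. If the constant $A$ is large, the sequence thus moves by more than $1$, in steps of size $O(\sqrt h)$. Hence there is an $m_1$ with
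\begin{equation}\label{eq:phase}
t_{m_1}=t_*+O(\sqrt h),\qquad \dist(q\zeta_{m_1},\Z)=O(\sqrt h).
\end{equation}
Let $n=\lfloor h^{-1/3}\rfloor$. For $0\le i<n$ we have $\zeta_{m_1+i}=\zeta_{m_1}-i\nu_*+O(h^{1/6})$.

Suppose that $\max_m\|e^m\|\le\varepsilon h^{5/3}$ with $\varepsilon\le1$. Since $m_1\ge c/h$, Proposition~\ref{prop:boundary} applies to all $m\ge m_1$. By \eqref{eq:dm}, \eqref{eq:Phi} and \eqref{eq:phase},
\begin{equation}\label{eq:big}
\Big|\sum_{m=m_1}^{m_1+n-1}(-1)^md_m\Big|=\Big(\frac{\gamma(t_*)}{4q^2}+o(1)\Big)h^{5/3}.
\end{equation}

We now bound the same sum in terms of $\varepsilon$. For $l>\ell_m$ we have $\Delta_h\bar V_l^m=\Gamma_l^m$, so \eqref{eq:Gamma} gives $|\Delta_h\bar e_l^m|\le C(\varepsilon h^{2/3}+h)$. We extrapolate linearly from the two fixed nodes $l_1=\ell_{m_1}$ and $l_2=l_1+n$:
\[
d_m=(1+s_m)\bar e_{l_1}^m-s_m\bar e_{l_2}^m+O\big((nh)^2(\varepsilon h^{2/3}+h)\big),\qquad s_m=(l_1-\ell_m)/n.
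\]
The weights $s_m$ are monotone and bounded on the range of summation. At a fixed node,
\[
(-1)^m\bar e^m=\tfrac12\big((-1)^me^m-(-1)^{m-1}e^{m-1}\big).
\]
Summation by parts therefore bounds the left-hand side of \eqref{eq:big} by
\[
C\varepsilon h^{5/3}+Cn^3h^2(\varepsilon h^{2/3}+h)\le C\varepsilon h^{5/3}+Ch^2.
\]
Comparing this with \eqref{eq:big} gives $\varepsilon\ge c$.
\end{proof}

\begin{remark}\label{rem:speed}
The proof uses the scheme only on $[T_0,T]$. It therefore covers runs that start at maturity, whatever smoothing or refinement is used before $T_0$. For uniform steps the hypothesis says that $b$ is not affine on $[T_0,T]$. In the Black--Scholes model this holds on every interval, since $b''>0$ (see \cite{CCJZ}). In Merton's model it holds for all sufficiently small $T_0$, since $(b(0+)-b(t))/t\to\infty$ as $t\downarrow0$ (see \cite{pham} and \cite{BL}).
\end{remark}

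\section{A Matching Upper Bound and Second Order Convergence of the Averages}

In the rest of the paper we assume that
\begin{equation}\label{eq:H}
k_m=k=\kappa h,\qquad \|e^0\|\le Ch^2,\qquad e_L^m=0\ \text{for all }m,\qquad\text{the jump term has order two.}
\end{equation}

\subsection{The kernels of the linear scheme}
Let $\delta=(2h/(a\kappa))^{1/2}$, so that $M\le C\delta^{-2}$. We identify the node $x_l$ with the point $y=\delta l$ of $\delta\Z$. On this lattice $\langle\varphi,\psi\rangle=\delta\sum\varphi\psi$ and $\|\varphi\|_1=\delta\sum|\varphi|$, and $\um_y=\delta^{-1}1_{\{y\}}$ is the unit mass at $y$. We identify a convolution operator $\cT$ with its kernel $\cT(y)=(\cT\um_0)(y)$. Let $\partial$ and $\partial^+$ be the backward and forward difference quotients on $\delta\Z$, and put
\[
\cB=I-\tfrac12ak\Delta_h=I-\partial^+\partial,\qquad \cC=2\cB^{-1}-I.
\]
Let $\Pi_0$ be a Fourier multiplier whose symbol is a fixed even smooth function, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\Pi_1=I-\Pi_0$. We abbreviate $[y]=(1+|y|)^{-3}$.

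With the convention $\hat G(\eta)=\int G(y)e^{-\ii\eta y}dy$, define rapidly decreasing functions on $\R$ by
\[
\hat G(\eta)=1-e^{-2/\eta^2},\qquad \hat G_j(\eta)=(\ii\eta)^{-j}e^{-2/\eta^2}\quad(j\ge1).
\]
They are continuous, except for $G_1(y)=1_{\{y>0\}}-\int_{-\infty}^yG$.

\begin{proposition}\label{prop:kernel}
Let $1\le n\le C\delta^{-2}$, $i,s\in\{0,1,2\}$ and $j=2s-i$.
\begin{enumerate}
\item[(i)] $|\partial^i\cB^{-s}\cC^{n-1}\Pi_0(y)|\le Cn^{-(1+i)/2}[y/\sqrt n]$.
\item[(ii)] $\cC^{n-1}\Pi_1=(-1)^{n-1}(I-\cG_n)$ with $|\cG_n(y)|\le C\sqrt n\,[\sqrt ny]$. If $j\ge1$, then
\[
|\partial^i\cB^{-s}\cC^{n-1}\Pi_1(y)|\le Cn^{(1-j)/2}[\sqrt ny].
\]
\item[(iii)] If $j\ge1$, $n\to\infty$ and $n\delta^2\to0$, then uniformly in $y$,
\[
\partial^i\cB^{-s}\cC^{n-1}\Pi_1(y)=(-1)^{n-1+s}n^{(1-j)/2}\big(G_j(\sqrt ny)+o(1)\big).
\]
\item[(iv)] For every $\nu>0$,
\[
2\int_0^\infty G_3(-\nu z^{3/2})\frac{dz}z=\frac16,\qquad 2\int_0^\infty|G_3(-\nu z^{3/2})|\frac{dz}z\le\frac{\sqrt2}6<\frac14.
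\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $|\omega|\le\pi/\delta$ let $\mathfrak l(\omega)=(2-2\cos\delta\omega)/\delta^2$, which lies between $4\omega^2/\pi^2$ and $\omega^2$. The symbols of $\cB$ and $\cC$ are $1+\mathfrak l$ and $\mathfrak c=(1-\mathfrak l)/(1+\mathfrak l)$, and $|\mathfrak c|\le\exp(-2\min(\mathfrak l,1/\mathfrak l))$. All the symbols below are smooth and periodic, so we may integrate by parts in the inversion formula.

For $|\omega|\le2$ we have $|\mathfrak c'|\le C|\omega|$, and the higher derivatives of $\mathfrak c$ are bounded. The $N$-th derivative of the symbol in (i) is therefore $O(n^{(N-i)/2}e^{-cn\omega^2})$. Taking $N=0$ and $N=3$ gives (i).

For $|\omega|\ge1$ and $N\ge1$ we have $|\mathfrak c^{(N)}|\le C|\omega|^{-2-N}$. The $N$-th derivative of the symbol of $\partial^i\cB^{-s}\cC^{n-1}\Pi_1$ is therefore $O(|\omega|^{-j-N}e^{-cn/\omega^2})$. Its integral is $O(n^{(1-j-N)/2})$ when $j+N\ge2$. Taking $N=0$ and $N=4$ gives (ii) for $j\ge2$, even with the decay $(1+\sqrt n|y|)^{-4}$. The same argument applies to $\cG_n$, whose symbol is $O(\min(1,n/\omega^2))$. Substituting $\omega=\sqrt n\eta$ and using dominated convergence gives (iii) for $j\ge2$. It also gives $\cG_n(y)=\sqrt n(G(\sqrt ny)+o(1))$.

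The case $j=1$ is the case $i=s=1$. Here
\[
\partial^+\big(\partial\cB^{-1}\cC^{n-1}\Pi_1\big)=\cB^{-1}\cC^{n-1}\Pi_1+(-1)^n(I-\cG_n).
\]
We sum this from $-\infty$ if $y\le0$, and from $+\infty$ if $y>0$. Since $\delta\sqrt n\le C$, (ii) and (iii) follow from the cases already proved.

Differentiating $\hat G$ shows that $G_3(y)=-yG(y)/4$. Since $G$ is even, the two integrals in (iv) equal $\frac16\int G=\frac16$ and $\frac16\int|G|$. A dilation replaces $\hat G$ by $\hat G_*=1-e^{-1/\eta^2}$ without changing the $L^1$ norm. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\Big(\int|G_*|\Big)^2\le\pi\int(1+y^2)G_*^2\,dy=\frac12\int\big(\hat G_*^2+(\hat G_*')^2\big)\,d\eta\le\frac12\Big(\frac83+\frac{3\sqrt\pi}{2^{5/2}}\Big)<2.
\]
Here we used $\hat G_*\le\min(1,\eta^{-2})$.
\end{proof}

In particular $\|\cC^n\|_1\le C$, which is the classical stability of the linear scheme. We will also use that an even kernel satisfies $\partial\cT(\delta)=-\partial\cT(0)$, and hence
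\begin{equation}\label{eq:even}
|\partial\cT(y)|\le(|y|+\delta)\sup|\partial^2\cT|.
\end{equation}

\subsection{Convergence of the scheme}
We first bound the growth of the error in a single step. This will let us apply Proposition~\ref{prop:boundary} within an induction.

\begin{proposition}\label{prop:onestep}
Under \eqref{eq:H}, $\|e^m\|\le C(\|e^{m-1}\|+h^2)$.
\end{proposition}

\begin{proof}
Let $z=\bar V^m-v(\cdot,\bar t_m)=\bar e^m+O(h^2)$. Evaluating $\Gamma$ and $v$ at $\bar t_m$, we get from \eqref{eq:scheme} and \eqref{eq:source} that
\[
\big(I-\tfrac k2\cL_h\big)z=e^{m-1}+\tfrac{ak}2\big(\Lambda^m-(\Gamma-\Delta_hv)\big)+O(h^2+h\|z\|).
\]
The operator on the left has nonpositive off-diagonal entries and row sums at least $1$. By \eqref{eq:nondeg}, $\Gamma-\Delta_hv\ge-Ch$ at all interior nodes, and $\Gamma-\Delta_hv=O(h)$ for $x_l\ge b_m+h$. At the two end nodes $z=O(h^2)$.

Consider a positive interior maximum of $z$. If $\Lambda_l^m=0$ there, then $z_l\le\|e^{m-1}\|+C(h^2+h\|z\|)$. Otherwise $U_l^m=g(x_l)$, so $e_l^m\le0$ and $z_l\le\frac12\|e^{m-1}\|+Ch^2$.

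Consider a negative interior minimum. If $x_l\ge b_m+h$, then $z_l\ge-\|e^{m-1}\|-C(h^2+h\|z\|)$. Otherwise $z_l\ge-v(x_l,\bar t_m)\ge-Ch^2$. The claim follows, since $e^m=2\bar e^m-e^{m-1}$.
\end{proof}

\begin{proposition}\label{prop:upper}
Under \eqref{eq:H},
\[
\max_m\|U^m-u(\cdot,t_m)\|\le Ch^{5/3},\qquad \max_m\big\|\tfrac12(U^m+U^{m-1})-u(\cdot,\bar t_m)\big\|\le Ch^2.
\]
\end{proposition}

\begin{proof}
The number $m_0=\lceil C_0(1+h^{-2}\|e^0\|)\rceil$ is bounded, so the errors up to level $m_0$ are $O(h^2)$ by Proposition~\ref{prop:onestep}. We renumber the levels so that $m_0$ becomes $0$.

We will show that if \eqref{eq:regular} holds at all steps up to $m$, then $\|\bar e^m\|\le Ch^2$ and $\|e^m\|\le Ch^{5/3}$, with $C$ independent of $m$. Proposition~\ref{prop:onestep} then gives $\|e^{m+1}\|\le h^{8/5}$, and Proposition~\ref{prop:boundary} gives \eqref{eq:regular} at step $m+1$. Since $u_t$ is Lipschitz, both claims follow by induction.

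Let $\beta_m=\delta\ell_m$ and $n_0=\delta^{-2/3}$, which is of order $h^{-1/3}$. For $1\le n\le m$,
\begin{equation}\label{eq:beta}
\beta_{m-n}-\beta_m=\delta\big(n\nu(t_m)+O(1+n^2\delta^2)\big),\qquad (cn-1)\delta\le\beta_{m-n}-\beta_m\le Cn\delta.
\end{equation}
Each lattice point thus occurs a bounded number of times among the $\beta_j$. Hence, for every $y$ and $n_1\ge1$,
\begin{equation}\label{eq:dyadic}
\sum_{n_1\le n<2n_1,\ n\le m}\big[\sqrt n(y-\beta_{m-n})\big]\le C\min\big(n_1,\;n_0^{3/2}n_1^{-1/2}\big).
\end{equation}
We put $\alpha_m=\partial^+\bar e^m(\beta_m)$ and define the nondecreasing sequences
\[
\cA_m=\max_{1\le j\le m}|\alpha_j|,\qquad \cW_m=h^2+\max_{1\le j\le m}\|\bar e^j\|,\qquad \Theta_m=h^2+\delta\sum_{j=1}^m\frac{\cW_j}{\sqrt{m-j+1}}.
\]

\emph{Step 1: a representation by potentials.} For $\ell_m<l<L$ the stencil lies where $u$ is smooth, and $\Lambda_l^m=0$. At these nodes
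\[
\cB\bar e^m=e^{m-1}+\tfrac k2(\mu-a)D^0\bar e^m+O(k\cW_m).
\]
Let $\chi(x)$ be a fixed smooth function that equals $1$ near $[x_{min},b(T_0)]$ and vanishes near $x_{max}$. For a grid function $z$ put $\tilde z_l=z_l+z_{l+1}$. Then
\[
\Delta_h(\chi z)-\chi\Delta_hz=D^-(\tilde zD^+\chi)-z\Delta_h\chi,\qquad \chi D^0z=\tfrac12D^-(\chi\tilde z)+O(\|z\|).
\]
Since $kD^-=\kappa\delta\partial$, we obtain for $y>\beta_m$
\begin{equation}\label{eq:R}
\cB(\chi\bar e^m)=\chi e^{m-1}+R^m,\qquad R^m=\delta^2R_0^m+\delta\,\partial R_1^m,\qquad \|R_0^m\|+\|R_1^m\|\le C\cW_m.
\end{equation}
Here $\chi e$ is extended by zero to the right. For $y\le\beta_m$ we set $R_0^m=0$ and $R_1^m=R_1^m(\beta_m)$, so that $R^m=0$ there. Note that $\|R^j\|\le C\cW_j$. By Proposition~\ref{prop:kernel}, for $s\in\{1,2\}$ and $\Pi\in\{\Pi_0,\Pi_1\}$,
\begin{equation}\label{eq:Rbound}
\|\cB^{-s}\cC^{n-1}\Pi R^j\|\le C\delta n^{-1/2}\cW_j.
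\end{equation}

Define functions on the whole lattice by
\[
E^m=\chi e^m1_{\{y>\beta_m\}},\quad W^m=\chi\bar e^m1_{\{y>\beta_m\}},\quad N^m=e^{m-1}1_{\{\beta_m<y\le\beta_{m-1}\}},\quad S^m=-d_m\partial\um_{\beta_m}-\alpha_m\um_{\beta_m}.
\]
By \eqref{eq:regular}, $|d_m|+\|N^m\|\le Ch^2$ and $\|N^m\|_1\le C\delta h^2$. We call the two parts of $S^m$ the dipole and the point mass. Using \eqref{eq:R}, and checking the points $\beta_m$ and $\beta_m+\delta$ directly, we find
\begin{equation}\label{eq:step}
\cB W^m=E^{m-1}+N^m+R^m+S^m,\qquad E^m=2W^m-E^{m-1}-N^m.
\end{equation}
With $\cH_0=\cB^{-1}$ and $\cH_n=2\cB^{-2}\cC^{n-1}$ for $n\ge1$, it follows that
\begin{align}
E^m&=\cC^mE^0+\sum_{n=0}^{m-1}\Big(\cC^{n+1}N^{m-n}+2\cB^{-1}\cC^n(R^{m-n}+S^{m-n})\Big),\label{eq:E}\\
W^m&=\cB^{-1}\cC^{m-1}E^0+\sum_{n=0}^{m-1}\Big(\cB^{-1}\cC^nN^{m-n}+\cH_n(R^{m-n}+S^{m-n})\Big).\label{eq:W}
\end{align}

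The function $(1-\chi)e$, extended oddly about $x_{max}$ and then by zero, satisfies an equation of the form \eqref{eq:R} on the whole lattice. It has the same representation without $N$ and $S$. Hence
\begin{equation}\label{eq:right}
\|(1-\chi)e^m\|+\|(1-\chi)\bar e^m\|\le C\Theta_m.
\end{equation}

\emph{Step 2: the point masses.} We have $\partial W^m(\beta_m)=0$ and $\|\partial\Pi_0W^m\|\le C\cW_m$. Therefore $\partial\Pi_1W^m(\beta_m)=O(\cW_m)$. We compute this quantity from \eqref{eq:W}.

The term $E^0$ contributes $O(h^2)$. The terms $N$ contribute at most $C\delta h^2\sum_n[\delta n^{3/2}]\le Ch^2$. The terms $R$ contribute $O(\cW_m)$, since $\|\partial\cH_n\Pi_1\|_1\le C(n+1)^{-3/2}$. The kernel $\cH_0\Pi_1$ is even, and $\partial^+\partial\cH_0\Pi_1=(\cB^{-1}-I)\Pi_1$ differs from $-I$ by a bounded kernel. Thus $\partial\cH_0\Pi_1(0)=\frac12+O(\delta)$ and $\partial^2\cH_0\Pi_1(0)=\partial^+\partial\cH_0\Pi_1(-\delta)=O(1)$. We arrive at
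\begin{equation}\label{eq:volterra}
\big(\tfrac12+O(\delta)\big)\alpha_m=-\sum_{n=1}^{m-1}K_{m,n}\alpha_{m-n}-\sum_{n=1}^{m-1}K'_{m,n}d_{m-n}+O(\cW_m),
\end{equation}
in which $K_{m,n}$ and $K'_{m,n}$ are the values of $\partial\cH_n\Pi_1$ and $\partial^2\cH_n\Pi_1$ at $\beta_m-\beta_{m-n}$.

Write $z=n/n_0$, so that $\delta n^{3/2}=z^{3/2}$. Proposition~\ref{prop:kernel}(ii), \eqref{eq:even} and \eqref{eq:beta} give
\begin{equation}\label{eq:K}
|K_{m,n}|\le Cn^{-1}\min\big(z^{3/2},[z^{3/2}]\big),\qquad |K'_{m,n}|\le Cn^{-1/2}[z^{3/2}].
\end{equation}
For $z$ in a compact subset of $(0,\infty)$ and $\nu=\nu(t_m)$, part (iii) gives, uniformly in $m$,
\begin{equation}\label{eq:Klim}
K_{m,n}=\frac{2(-1)^{n-1}}{n}\big(G_3(-\nu z^{3/2})+o(1)\big),\qquad K'_{m,n}=\frac{2(-1)^{n-1}}{\sqrt n}\big(G_2(-\nu z^{3/2})+o(1)\big).
\end{equation}
By part (iv), $\sum_n|K_{m,n}|\le\frac14$ for all $m$ when $h$ is small. Also $\sum_n|K'_{m,n}|\le C\sqrt{n_0}$. Taking the maximum over the levels in \eqref{eq:volterra}, we obtain
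\begin{equation}\label{eq:alpha}
\cA_m\le C\big(\sqrt{n_0}\,h^2+\cW_m\big).
\end{equation}

\emph{Step 3: the averages.} Fix a lattice point $y>0$. Since $W^m(\beta_m-y)=0$, we have
\[
W^m(\beta_m+y)=\Omega_0+\Omega_1,\qquad \Omega_i=\Pi_iW^m(\beta_m+y)-\Pi_iW^m(\beta_m-y).
\]

We estimate $\Omega_1$ from \eqref{eq:W}. By Proposition~\ref{prop:kernel}(ii) and \eqref{eq:Rbound}, the terms $E^0$, $N$ and $R$ contribute $O(\Theta_m)$. Because $\cH_n\Pi_1$ is even, the point mass with $n=0$ contributes nothing, and the one with index $n\ge1$ contributes at most $C\cA_m\min(n\delta\cdot n^{-1},n^{-3/2})$. These bounds sum to $C\cA_m/\sqrt{n_0}$.

The dipoles contribute $O(h^2)$, because $\sum_n|\partial\cH_n\Pi_1(y'-\beta_{m-n})|\le C$ for every $y'$. To see this, note first that the term $n=0$ is bounded. For $n>n_0$ use \eqref{eq:dyadic}. For $1\le n\le n_0$, replacing $\beta_{m-n}$ by $\beta_m$ changes the sum by at most $C\sum_{n\le n_0}n\delta\cdot n^{-1/2}\le C$. With $y''=y'-\beta_m$, the remaining sum is, by \eqref{eq:even}, at most
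\[
C\sum_{n\le n_0}n^{-1}\min\big(\sqrt n(|y''|+\delta),[\sqrt ny'']\big)\le C.
\]
Thus $|\Omega_1|\le C\Theta_m+C\cA_m/\sqrt{n_0}$.

For $\Omega_0$ we use test functions that move with the boundary. Let $\psi_n=\cB^{-1}\cC^n\Pi_0(\um_y-\um_{-y})$, which is odd, and let $\psi_n^j=\psi_n(\cdot-\beta_j)$. Put $X^j=E^{j-1}+N^j$. By \eqref{eq:step},
\[
\Omega_0=\langle\psi_0^m,X^m\rangle+\langle\psi_0^m,R^m+S^m\rangle,\qquad X^{j+1}=\cC X^j+2\cB^{-1}(R^j+S^j)+N^{j+1}.
\]
For $1\le j<m$ and $n=m-j$ this gives
\begin{equation}\label{eq:moving}
\begin{split}
\langle\psi_{n-1}^{j+1},X^{j+1}\rangle-\langle\psi_n^j,X^j\rangle={}&\langle\psi_{n-1}^{j+1}-\psi_{n-1}^j,\;\cB W^{j+1}-R^{j+1}-S^{j+1}\rangle\\
&+2\langle\cB^{-1}\psi_{n-1}^j,R^j+S^j\rangle+\langle\psi_{n-1}^j,N^{j+1}\rangle.
\end{split}
\end{equation}
Since $|\beta_{j+1}-\beta_j|\le C\delta$, Proposition~\ref{prop:kernel}(i) bounds the first term on the right by $C\delta n^{-1/2}\cW_{j+1}+C\delta n^{-1}\cA_m$. In the second line, $R^j$ and $N^{j+1}$ contribute at most $C\delta n^{-1/2}\cW_j$. The point mass in $S^j$ contributes nothing, because the test function is odd about $\beta_j$. By \eqref{eq:even}, the dipole contributes at most $Ch^2n^{-1}\min(y/\sqrt n,[y/\sqrt n])$, and these bounds sum to $O(h^2)$.

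The term $\langle\psi_0^m,R^m+S^m\rangle$ is treated in the same way, and $\langle\psi_{m-1}^1,X^1\rangle=O(h^2)$. Summing \eqref{eq:moving} over $j$ gives $|\Omega_0|\le C\Theta_m+C\delta|\log\delta|\,\cA_m$.

We combine the two estimates with \eqref{eq:regular}, \eqref{eq:right} and \eqref{eq:alpha}. The result is $\cW_m\le C\Theta_m+o(1)\cW_m$, and hence $\cW_m\le C\Theta_m$. The same holds at all earlier levels. For $A>0$, the number $\cW^*=\max_{j\le m}e^{-A\delta^2j}\cW_j$ therefore satisfies
\[
\cW^*\le Ch^2+C(\delta+A^{-1/2})\cW^*.
\]
Choosing $A$ large and recalling that $m\delta^2\le C$, we conclude that
\begin{equation}\label{eq:final}
\cW_m\le Ch^2,\qquad \cA_m\le C\sqrt{n_0}\,h^2.
\end{equation}

\emph{Step 4: the error itself.} By \eqref{eq:step}, $E^m=(2I-\cB)W^m+R^m+S^m$. Hence $\|\Pi_0E^m\|\le C\sqrt{n_0}\,h^2$.

For $\Pi_1E^m$ we use \eqref{eq:E}. The terms $E^0$ and $R$ contribute $O(h^2)$. The $N^j$ have disjoint supports, so by Proposition~\ref{prop:kernel}(ii) and \eqref{eq:dyadic} they contribute $O(h^2|\log h|)$. The term $S^m$ contributes $O(\sqrt{n_0}\,h^2)$. In view of \eqref{eq:regular} and \eqref{eq:right}, we have at every node
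\begin{equation}\label{eq:main}
e^m=2\sum_{n=1}^{m-1}\cB^{-1}\cC^n\Pi_1S^{m-n}+O(h^{11/6}).
\end{equation}
By Proposition~\ref{prop:kernel}(ii), \eqref{eq:dyadic} and \eqref{eq:final}, the terms with $n_1\le n<2n_1$ add up to at most
\begin{equation}\label{eq:tails}
Ch^2\big(1+\sqrt{n_0/n_1}\big)\min\big(n_1,n_0^{3/2}n_1^{-1/2}\big)\le Ch^2n_0\min(n_1/n_0,n_0/n_1)^{1/2}.
\end{equation}
Summing over dyadic $n_1$ gives $\|e^m\|\le Ch^2n_0\le Ch^{5/3}$.
\end{proof}

\section{The Shape and the Size of the Error}

We now identify the leading term in \eqref{eq:main}. Let
\[
Z(y)=\tfrac2{\sqrt3}\,e^{-y/2}\sin\big(\tfrac{\sqrt3}2y\big)1_{\{y>0\}},\qquad\text{so that }\max|Z|=e^{-\pi/\sqrt{27}}.
\]

\begin{proposition}\label{prop:profile}
Assume \eqref{eq:H}. Fix $t_*\in(T_0,T]$, and put $\nu=\kappa|b'(t_*)|$, $\gamma=\gamma(t_*)$ and $w=\frac12(\sigma^2\kappa\nu h^2)^{1/3}$. If $m=m(h)$ satisfies $t_m-t_*=o(h^{1/3})$, then uniformly in $l$,
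\begin{equation}\label{eq:profile}
e_l^m=-\frac\gamma\nu\,\Phi_\nu(\zeta_m)\,h\,w\,Z\Big(\frac{x_l-b(t_m)}w\Big)+o(h^{5/3}),
\end{equation}
in which $\Phi_\nu$ is given by \eqref{eq:Phi}. In particular, $\|e^m\|=o(h^{5/3})$ if $\nu$ is not resonant.
\end{proposition}

\begin{proof}
Passing to a subsequence, we may assume that $-\frac12\gamma\Phi_\nu(\zeta_m)$ converges to some $d_*$. For $0\le n<m$ put
\[
\tilde d_n=(-1)^nh^{-2}d_{m-n},\qquad \tilde\alpha_n=(-1)^nh^{-2}n_0^{-1/2}\alpha_{m-n}.
\]
Both are bounded, by \eqref{eq:regular} and \eqref{eq:final}. For $n=O(n_0)$ we have $\zeta_{m-n}=\zeta_m+n\nu+o(1)$. So \eqref{eq:dm} and \eqref{eq:Phidef} give $n_0^{-1}\sum_{n\le zn_0}\tilde d_n\to zd_*$ for every $z>0$. In other words, the step functions $z\mapsto\tilde d_{\lfloor zn_0\rfloor}$ converge to $d_*$ in the weak-$*$ topology of $L^\infty(0,\infty)$.

For $j=1,2$ define
\[
Z_j(y)=\lim_{\varepsilon\downarrow0}2\int_\varepsilon^{1/\varepsilon}z^{(1-j)/2}G_j\big(\sqrt z(y-\nu z)\big)\,dz.
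\]
The integrand has Fourier transform $(\ii\eta)^{-j}\exp(-z(2/\eta^2+\ii\nu\eta))$. With $\varrho=(2/\nu)^{1/3}$ this gives
\begin{equation}\label{eq:Zhat}
\hat Z_j(\eta)=\frac{\varrho^3(\ii\eta)^{2-j}}{(\ii\eta)^3-\varrho^3}.
\end{equation}
The transforms of the truncated integrals are dominated by $2|\hat Z_j|\in L^1$, so the limit is uniform in $y$. The residue at $\ii\eta=\varrho$ gives $Z_2(0)=-\varrho/3$.

We claim that $\tilde\alpha_n\to-\varrho d_*$ uniformly for $n=O(n_0)$. Let $\Upsilon<\infty$ be the supremum of $\limsup|\tilde\alpha_i+\varrho d_*|$ over all sequences $i=i(h)=O(n_0)$. For such a sequence we apply \eqref{eq:volterra} at the level $m-i$. By \eqref{eq:K}, \eqref{eq:Klim} and the weak convergence of $\tilde d$,
\[
\tfrac12\tilde\alpha_i=\sum_n(-1)^{n-1}K_{m-i,n}\,\tilde\alpha_{i+n}+Z_2(0)d_*+o(1).
\]
By Proposition~\ref{prop:kernel}(iv), the coefficients on the right add up to $\frac16+o(1)$, and their absolute values add up to at most $\frac14$. Since $(\frac12-\frac16)(-\varrho d_*)=Z_2(0)d_*$, we obtain $\frac12\Upsilon\le\frac14\Upsilon$. Thus $\Upsilon=0$.

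Now evaluate \eqref{eq:main} at nodes $\beta_m+\delta^{1/3}y_h$, where along a subsequence $y_h\to y\in[-\infty,\infty]$. By \eqref{eq:tails}, the terms with $n/n_0\notin[\varepsilon,1/\varepsilon]$ contribute at most $C\sqrt\varepsilon\,h^2n_0$. If $y$ is infinite, the other terms contribute $o(h^2n_0)$ by Proposition~\ref{prop:kernel}(ii). If $y$ is finite, we use part (iii), \eqref{eq:beta} and the limits of $\tilde d$ and $\tilde\alpha$. Letting $h\to0$ and then $\varepsilon\to0$, we find
\[
h^{-2}n_0^{-1}e^m(\beta_m+\delta^{1/3}y_h)\longrightarrow d_*\big(Z_1(y)-\varrho Z_2(y)\big).
\]
By \eqref{eq:Zhat}, $Z_1-\varrho Z_2$ has Fourier transform $\varrho^3/((\ii\eta)^2+\ii\varrho\eta+\varrho^2)$. It is therefore the function $\varrho^2Z(\varrho y)$, which vanishes at infinity. Finally, $w=hn_0/\varrho$, $\varrho^3=2/\nu$ and $\varrho y_h=(x_l-b(t_m))/w+o(1)$. This is \eqref{eq:profile}.
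\end{proof}

\begin{remark}
We keep the assumptions \eqref{eq:H}.
\begin{enumerate}
\item Suppose that $t_*<T$, that $\nu=p/q$ is resonant and that $b''(t_*)\ne0$. At the level $m_1$ of \eqref{eq:phase}, Proposition~\ref{prop:profile} gives
\[
\|e^{m_1}\|=\Big(\frac{e^{-\pi/\sqrt{27}}}4\cdot\frac{\gamma\,(\sigma^2\kappa)^{1/3}}{\nu^{2/3}q^2}+o(1)\Big)h^{5/3}.
\]
In the Black--Scholes model such times $t_*$ are dense, by Remark~\ref{rem:speed}. At all but countably many fixed times the error is nevertheless $o(h^{5/3})$.

\item The leading term vanishes at every fixed distance from the exercise boundary. A refinement study at a few fixed stock prices, such as Table 4 of \cite{BX}, is therefore not expected to detect it.

\item The effect needs a fine grid. Take $\lambda=0$, $K=100$, $r=0.05$, $\sigma=0.2$ and $\Delta t=\Delta x$, so that $\gamma=250$. At the speed $\nu=1/2$ our formulas give a peak error of about $4.6\,h^{5/3}$ and a width $w$ of about $0.14\,h^{2/3}$. This width exceeds one cell only when $h$ is below about $0.0025$. These numbers come from the asymptotic formulas and not from a numerical experiment.

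\item The resonant term can be removed without changing the solver. By Proposition~\ref{prop:upper}, it is enough to place the valuation date midway between two time levels and to report the mean of these two levels.
\end{enumerate}
\end{remark}

\end{document}
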